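# When Do Prosumers Waste Energy in Periodic Double Auctions?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a periodic double auction (PDA) in which net buyers procure energy from a wholesale supply curve over $H$ rounds. Some of them, the prosumers, also hold free energy that they can sell. We ask whether this energy gets used in equilibrium. We assume complete information, a continuous and strictly increasing supply curve $P$, and mandatory delivery, and we consider deterministic Markov perfect Nash equilibria (MPNE).

With one round, nothing is wasted. With more rounds, a prosumer can buy early, turn into a seller, and discard part of her energy to raise its price. For markets with one prosumer and any number of pure consumers, we determine exactly which curves exclude this. For each $H\ge2$, all MPNE of all such markets are waste-free if and only if $P(x)/x$ is nonincreasing. Over curves with $P(x)/x^\gamma$ nonincreasing and all horizons, the worst ratio of wholesale generation to net demand in these markets is $(1+o(1))\gamma/\ln\gamma$ as $\gamma\to\infty$. For an exponential curve, we give markets where almost all of the prosumer's energy is wasted in every MPNE in which the consumer does not risk non-delivery in the last round. With two prosumers, every curve admits a market with a wasteful MPNE.

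The upper bounds hold for all uniform pricing rules. The equilibria we construct take the last cleared ask as the price.

## 1 Introduction

Electricity for a given hour is often traded in a sequence of double auctions. The buyers are mostly retailers, and many of them also control solar panels or batteries. Such a participant is a *prosumer*. She needs more energy than she holds, but she can bid on both sides of the market.

Manvi, Chandlekar and Subramanian [2024] model this setting as a finite-horizon Markov game, in which prosumers deplete a known wholesale supply curve over the rounds of a PDA. They propose an equilibrium policy under which every sell bid eventually clears when wholesale supply is adequate. Their concern is the procurement cost of a bidder.

The model also raises a question about efficiency. Energy that a prosumer fails to sell is lost, and a generator must produce its replacement. *Can this happen in equilibrium, although every bidder is a net buyer?*

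One expects not, since withholding raises prices and a net buyer wants them low. This reasoning is correct for a single auction. In a PDA, however, a prosumer can cover her whole demand in the first round and enter the last round as a pure seller, facing a buyer who has spread out her purchases. We determine when this corner occurs and how much it can cost. We use a continuous, strictly increasing supply curve $P$, mandatory delivery and deterministic policies throughout. Our contributions are the following.

1. **An explicit equilibrium.** For one prosumer, any number of consumers, and any $P$ and $H$, we construct an MPNE under last-cleared-ask pricing. It is *safe*, meaning that consumers never risk non-delivery in the last round (Theorem 1).
2. **A general bound.** Let $n$ be the net demand and $S$ the prosumers' total supply. For any number of prosumers and any uniform pricing rule, the excess generation cost of an MPNE is at most $S\,(P(n+S)-P(n))$ (Theorem 2).
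3. **An exact threshold.** For each $H\geq 2$, a curve excludes waste in all one-prosumer markets if and only if $P(x)/x$ is nonincreasing. Linear curves pass this test, and $P(x)=x^2$ fails it (Theorem 3).
4. **The worst case.** Over one-prosumer markets with $P(x)/x^\gamma$ nonincreasing and arbitrary horizon, the worst ratio of generation to net demand is asymptotic to $\gamma/\ln\gamma$ (Theorem 4).
5. **Waste in all safe equilibria.** Let $P(x)=e^x$ and $H\ge2$, with one consumer and one prosumer holding $\sigma$ units. If $\sigma<1$, no MPNE wastes energy. If $\sigma>1$, the waste in every safe MPNE tends to $\sigma-1$ as the consumer's demand grows (Theorem 5).
6. **Two prosumers.** For every curve, some two-round market with two prosumers has a wasteful MPNE under last-cleared-ask pricing (Theorem 6).

## 2 Related Work

The closest works are Manvi and Subramanian [2023], whose bidders cannot sell, and Manvi et al. [2024], from whom we take the game and the class of clearing rules. We replace their finite list of wholesale asks by a continuous curve, and their large balancing price by mandatory delivery. We use none of their equilibrium results.

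Withholding by sellers is well understood. Azizan Ruhi et al. [2016] study an aggregator who curtails generation. They show that curtailment pays only if the relative price increase exceeds the relative curtailment, and the same static trade-off drives our last round. Eschenbaum and Greber [2026] analyze a dynamic prosumer game in which net exporters withhold. Koumpis et al. [2026] study incentive compatibility for prosumers in two-stage markets. Bushnell, Mansur and Saravia [2008] document that retail obligations restrain market power, and Ito and Reguant [2016] study price discrimination and arbitrage across sequential electricity markets.

Corners and their deadweight losses are a classical subject in futures markets [Pirrong, 1993]. Brunnermeier and Pedersen [2005] show that trading ahead of a constrained trader makes prices overshoot. Banerjee, Jagannathan and Wang [2023] show that a speculator with storage or free disposal can profitably destabilize a Cournot market through limit orders. We are not aware of an earlier characterization of, or bound on, the energy wasted by net buyers in a PDA.

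We borrow two techniques. Profiles in which one bidder sets the price while the others take it go back to von der Fehr and Harbord [1993]. Summing one deviation inequality per player is standard in work on the price of anarchy [Roughgarden, 2015].

## 3 Market Clearing Mechanism

Player $i$ must buy $d_i$ units and may sell up to $\sigma_i$ units, where $d_i>\sigma_i\ge0$. She is a *prosumer* if $\sigma_i>0$ and a *consumer* otherwise. Write
$$n_i=d_i-\sigma_i,\qquad D=\sum_i d_i,\qquad S=\sum_i\sigma_i,\qquad n=D-S.$$

The wholesale curve $P:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing. The *position* $x$ is the quantity that wholesalers have sold so far. At position $x$, they offer each marginal unit $w>x$ at price $P(w)$.

In each round, every player submits finitely many buy bids and sell bids. A bid is a pair (price, quantity), with price in $[0,p_{\max}]$, where $p_{\max}>P(D)$. Her bids total at most her remaining demand and her remaining supply, respectively. The word *ask* covers both wholesale offers and sell bids. A player's own bids may match each other, which is how she uses her own energy.

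**Definition 1.** Buy bids are sorted by decreasing price and asks by increasing price. They are matched in this order for as long as the buy price is at least the ask price. Ties are broken by a fixed rule that depends only on the tied bids and the quantity to be shared. All trades take place at one price $\lambda$, which the *pricing rule* selects between the highest cleared ask and the lowest cleared buy bid. *Ask pricing* selects the highest cleared ask.

The definition includes every $k$-double auction. Let $x'$ denote the position after the round. The following facts are immediate from the matching order.

- **(C1)** Buy bids priced above $P(x')$ are fully cleared, and cleared sell bids are priced at most $P(x')$. If $x'>x$, then $\lambda\ge P(x')$. Under ask pricing, always $\lambda\le P(x')$.
- **(C2)** Suppose that the buy bids priced at least $p$ total no more than the asks priced at most $p$, or that some sell bid priced $p$ is not fully cleared. Then all buy bids priced at least $p$ are fully cleared, and no ask priced above $p$ clears.
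- **(C3)** If a buy bid priced $p$ is not fully cleared, then all asks priced at most $p$ are. They remain so if the price of that bid is raised.

Let $r_i$ and $t_i$ be player $i$'s remaining demand and supply. Trading preserves the identity
$$x+\sum_i(r_i-t_i)=n. \tag{1}$$
Thus $x+\sum_i r_i\le D$, and by (C2) a buy bid priced at least $P(D)$ is always fully cleared.

A player's *net purchase* in a round is her purchases minus her sales. Her cost in that round is $\lambda$ times her net purchase. The first lemma shows that a net buyer can always use up her own energy.

**Lemma 1.** *Suppose the bids in a round give player $i$ the net purchase $y$ and lead to position $x'$. Let $0\le a\le r_i-t_i$, let $z=\min\{D,\;x'+(a-y)^+\}$, and let $p\in(P(z),p_{\max}]$. Against the same bids of the others, she can buy $t_i+a$ units at a net cost of at most $ap$.*

*Proof.* She submits the sell bid $(0,t_i)$. If the buy bid $(0,t_i+a)$ would be fully cleared, she submits it and pays nothing.

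Otherwise she submits the buy bid $(p,t_i+a)$, and her sell bid is fully cleared by (C3). It suffices to show that the buy bid is also fully cleared, since her cost is then $a\lambda\le ap$. This is clear if $z=D$.

If $z<D$, let $\beta$ and $\alpha$ be the others' original purchases and sales, so that $\beta-\alpha+y=x'-x$. By (C1), the buy bids priced at least $p$ now total at most $\beta+t_i+a$. The asks priced at most $p$ total at least $\alpha+t_i+z-x$. Since $z\ge x'+a-y$, (C2) applies. ∎

## 4 The Markov Game Structure

A state is a tuple $(x,(r_i,t_i)_i)$ that satisfies (1), with $x\ge0$, $0\le r_i\le d_i$ and $0\le t_i\le\sigma_i$. Play starts at $(0,(d_i,\sigma_i)_i)$ and lasts $H$ rounds. Costs add over the rounds. At the end, unsold supply is worthless and unmet demand costs $+\infty$. A policy maps the round and the state to bids.

**Definition 2.** A profile of deterministic policies is an *MPNE* if no player can lower her cost, from any round and state, by changing her policy. It is *safe* if, at every state in the last round, each consumer's bids secure her remaining demand whatever the others bid.

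Under ask pricing, an unsafe last-round bid is weakly dominated by bidding $p_{\max}$ for the whole demand, because raising a fully cleared bid does not change the price.

Every player can secure her demand, so an MPNE meets all demand from every state. By (1), the final position $X$ is then at least $n$, and the unsold supply equals $X-n$. We call $X-n$ the **waste**. If wholesale asks reflect marginal costs, the waste causes an excess generation cost of $\int_n^XP$.

We write $V_i$ for player $i$'s equilibrium cost from a given round and state. By (C1), the players' costs in a round sum to
$$\lambda(x'-x)\ \ge\ P(x')(x'-x). \tag{2}$$

**Proposition 1.** *If $H=1$, no MPNE wastes energy.*

*Proof.* Player $i$ has a net purchase $y_i\ge n_i>0$ and pays at least $y_iP(X)$. Lemma 1 with $a=n_i$ gives $V_i\le n_iP(X)$. Hence $y_i=n_i$ for all $i$. ∎

The next two lemmas hold for every pricing rule.

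**Lemma 2.** *In a round of equilibrium play in which some net purchase is nonzero, $\lambda\le P(x')$.*

*Proof.* Net purchases sum to $x'-x\ge0$, so some player has a positive one. Suppose $\lambda>P(x')$. Then the cleared buy bids are exactly those priced above $P(x')$, and they are fully cleared. Let that player lower her cleared buy bids to a price in $(P(x'),\lambda)$. The same quantities clear, so the next state is unchanged. She pays strictly less, a contradiction. ∎

**Lemma 3.** *Consider an MPNE and a state with $x<n$. If $r_i\le t_i$, or if $i$ is the only prosumer, then $V_i\le(r_i-t_i)P(n)$.*

*Proof.* Suppose first that $i$ is the only prosumer and $r_i>t_i$. She submits the buy bid $(P(n),r_i)$ and the sell bid $(0,t_i)$. Total demand is $n-x+t_i$, so her buy bid is fully cleared by (C2). Her sell bid is the cheapest ask, so it is fully cleared too. This gives the bound.

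Now suppose $r_i\le t_i$. Fix $z\in(x,n)$ and put $p=P(z)$. In every round she offers all her remaining supply at price $p$. In the current round she also submits the buy bid $(p,r_i)$, provided it would be fully cleared. If it would not, she bids $(p_{\max},r_i)$ instead. In that case (C3) shows that she sells everything at once at a price $\lambda\ge p$, and her cost is at most $p(r_i-t_i)$.

In the remaining case she buys at a price at most $p$ and sells at prices at least $p$. We claim that she sells everything. If not, (C2) shows that the position never exceeds $z$, and that all last-round buy bids priced at least $p$ are fully cleared.

In the last round the others submit their equilibrium bids for a state with position below $n$. Equilibrium play from that state meets all demand and reaches a position at least $n$. By (C1), those bids therefore cover the others' demands at prices at least $P(n)$. So under the deviation all demand is met at a position below $n$, contradicting (1).

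Thus $V_i\le p(r_i-t_i)$. Let $z\uparrow n$. ∎

## 5 Equilibria with One Prosumer

This section assumes ask pricing, one prosumer and any number of consumers. We write $r,t$ for the prosumer's remaining demand and supply. A consumer is *active* if $r_i>0$.

Two single-agent problems appear in the policy. The first is that of a seller at position $w$, who sells $e-z$ units if she lets the position reach $z$:
$$M(e,w)=\max\{(e-z)P(z):\ \max(w,n)\le z\le e\}.$$
Let $Z(e,w)$ be its smallest maximizer. The second is that of a lone buyer who takes the wholesale units between $w$ and $z$ in $j$ rounds:
$$K_j(w,z)=\min\Big\{\sum_{l=1}^j(x_l-x_{l-1})P(x_l):\ w=x_0\le x_1\le\dots\le x_j=z\Big\}.$$
Let $U_j(w,z)$ be the smallest $x_1$ among its minimizers.

Fix a state with $j$ rounds left, and put
$$B=x+\sum_{\text{consumers }i}r_i,\qquad E=B+r=n+t .$$

**The Settle profile.** Define
$$(v,\,V^{\rm set})=\begin{cases}\big(Z(B,x),\,-M(B,x)\big)&\text{if } r\le t,\\ \big(U_j(B,n),\,K_j(B,n)\big)&\text{if } r>t.\end{cases}$$
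Every consumer bids $(p_{\max},r_i)$. The prosumer submits the buy bid $(P(v),r)$ and the sell bid $(P(v),t)$.

**The Wait profile.** This profile is available when $j\ge2$ and some consumer is active. For each active consumer, put
$$w_i=E-r_i,\quad z_i=Z(E,w_i),\quad u_i=U_j(w_i,z_i),\quad C_i=K_j(w_i,z_i)+M(E,w_i).$$
Observe that $C_i\ge r_iP(u_i)$. Let $\ell$ be the first active consumer who minimizes $u_i$, and put
$$u=u_\ell,\qquad V^{\rm wait}=rP(u)-M(E,w_\ell).$$
Consumer $\ell$ bids $(P(u),r_\ell)$. Every other player bids $p_{\max}$ for her whole remaining demand. There is no sell bid.

**The policy $\pi_*$.** Play Wait if it is available and $V^{\rm wait}\le V^{\rm set}$. Otherwise play Settle.

**Lemma 4.**

1. *If Settle is played and $\pi_*$ follows, then $x'=v$, consumer $i$ pays $r_iP(v)$, and the prosumer's cost is $V^{\rm set}$.*
2. *Let $j\ge2$. Suppose that in the current round no sell bid clears, and all players other than an active consumer $i$ have their whole demand cleared. If the prosumer then follows $\pi_*$, consumer $i$ pays at least $C_i$ in total.*
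3. *If Wait is played and $\pi_*$ follows, then $x'=u$ and $X=z_\ell$. Consumer $\ell$ pays $C_\ell$, each other consumer pays $r_iP(u)$, and the prosumer's cost is $V^{\rm wait}$.*

*Proof.* **Statement 1.** In both cases $x\le v\le E$ and $B\le v+t$. So the buy bids absorb the wholesale units up to $v$, and the consumers' bids are covered by asks priced at most $P(v)$. Hence $x'=v$, the price is $P(v)$, and the prosumer's net purchase is $v-B$.

If $r\le t$, then $v\ge n$, all demand is met, and her cost is $V^{\rm set}$. If $r>t$, then $v\le n$ and she sells all her supply. She buys the remaining $n-v$ units alone, and induction on $j$ gives the total cost $K_j(B,n)$.

**Statements 2 and 3.** At all later states, $r=0$ and at most consumer $i$ is active. While she is active, $B=E$ and $V^{\rm wait}=V^{\rm set}$. So the prosumer offers nothing until the last round, and $E$ stays constant until then.

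The consumer therefore chooses positions $w_i=x_0\le\dots\le x_{j-1}\le E$, and meeting her demand costs
$$\sum_{l=1}^{j-1}(x_l-x_{l-1})P(x_l)+(E-x_{j-1})\,P\big(Z(E,x_{j-1})\big).$$
We have $Z(E,w)=z_i$ for $w\in[w_i,z_i]$, and $Z(E,w)>z_i$ for $w>z_i$. Replacing each $x_l$ by $\min(x_l,z_i)$ thus raises the price of no unit. It follows that the minimum cost is $C_i$, which proves Statement 2.

Under Wait, consumer $\ell$ receives $u-w_\ell$ units in the current round. In each later round she moves to the first point of an optimal remaining plan. She attains $C_\ell$, and the prosumer sells $E-z_\ell$ units at $P(z_\ell)$ in the last round. This proves Statement 3. ∎

**Equilibrium analysis.** The policy uses at most one buy bid and one sell bid per player. We check it against deviations with any number of bids.

**Theorem 1.** *Under ask pricing, $\pi_*$ is a safe MPNE of every market with one prosumer, for every $P$ and $H$.*

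*Proof.* Settle is always played in the last round, so the policy is safe. We need only consider deviations that meet the deviator's demand.

**Step 1: if Wait is available but Settle is played, then $v\le u$.** Suppose $u<v$, so that $w_\ell<v$. If $r\le t$, then $v$ is feasible in the problem $M(E,w_\ell)$, and
$$V^{\rm wait}\le rP(v)-(E-v)P(v)=V^{\rm set}.$$
If $r>t$, then $v\le n$ and $n$ is feasible, so
$$V^{\rm wait}\le rP(v)-tP(n)\le(r-t)P(v)\le V^{\rm set}.$$
In either case Wait would be played.

**Step 2: consumers.** Consumer $\ell$ cannot gain in Wait, by Lemma 4(2). Consider any other case. Let $q\in\{u,v\}$ be the prescribed position, so that the prescribed cost of the active consumer $i$ is $r_iP(q)$.

The policy never prices a sell bid below $P(x)$. Hence, in every round, trades take place at the wholesale price of the new position. A deviation with $x'\ge q$ therefore costs at least $r_iP(q)$.

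If $x'<q$, then (C1) shows that all other buy bids are fully cleared and no sell bid clears. For $j=1$, the deviator's demand is then unmet, because $x'<E$. For $j\ge2$, Lemma 4(2) and Step 1 bound her cost below by $C_i\ge r_iP(u)\ge r_iP(q)$.

**Step 3: the prosumer, when all consumers finish in the current round.** We show that her cost is at least $V^{\rm set}$. Her current net purchase is $x'-B$, which costs at least $(x'-B)P(x')$ by (C1). Afterwards she is the only buyer, and she must bring the position to at least $n$.

Let $r\le t$. If $x'\ge B$, her cost is at least $0\ge V^{\rm set}$. Otherwise put $z=\max(x',n)\le B$. Her total cost is at least
$$(z-B)P(x')\ \ge\ (z-B)P(z)\ \ge\ V^{\rm set}.$$

Let $r>t$. If $x'<B$, her current revenue is at most what she later pays for the wholesale units between $x'$ and $B$. In any case she pays at least $K_j(B,n)=V^{\rm set}$ for the units between $B$ and $n$.

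This covers all her deviations from Settle. It also covers deviations from Wait with $x'<u$, since all consumers then finish by (C1), and $V^{\rm wait}\le V^{\rm set}$.

**Step 4: the prosumer in Wait, with $x'\ge u$.** Let $X$ be the final position, so $\max(u,n)\le X\le E$. Let $Y\le r$ be the sum of her positive net purchases. These are made at prices at least $P(u)$. Her net sales in the other rounds total $B+Y-X$, at prices at most $P(X)$. Her cost is therefore at least
$$YP(u)-(B+Y-X)P(X)\ \ge\ rP(u)-(E-X)P(X)\ \ge\ V^{\rm wait}.\qquad∎$$

With a single consumer and a prosumer of demand $d$, the initial state has $E=D$, $w_\ell=d$ and $V^{\rm set}>0$. This gives the following criterion.

**Corollary 1.** *In such a market let $H\ge2$, $z=Z(D,d)$ and $u=U_H(d,z)$. If $dP(u)\le(D-z)P(z)$, then $\pi_*$ ends at $X=z$.*

**Example.** Take $P(x)=x^2$ and $H=2$. The consumer needs $50$ units, while the prosumer needs $40$ and holds $39$. Then $n=51$, $z=60$ and $u\approx50.45$, and the criterion holds. The prosumer buys $40$ units in the first round, sells $30$ in the second, and discards $9$.

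## 6 Efficiency Evaluation

### 6.1 A bound for all equilibria

**Theorem 2.** *For every market, horizon and pricing rule, every MPNE satisfies*
$$\int_n^XP\ \le\ S\,\big(P(D)-P(n)\big). \tag{3}$$
*If there is only one prosumer, then*
$$\int_n^XP\ \le\ \min(S,n)\,\big(P(X)-P(n)\big). \tag{4}$$

*Proof.* Consider the round in which the position passes from $x<n$ to $x'\ge n$. By (C1) and Lemma 2, its price is $\lambda=P(x')$. Let $b_i=r_i-t_i$ and $V_i$ refer to the start of this round, and let $y_i$ be the net purchases in it. Put $\bar p=P(D)$ when proving (3), and $\bar p=P(X)$ when proving (4).

If $b_i\le0$, Lemma 3 gives $V_i\le b_iP(n)$. If $b_i>0$, put $a_i=\min(b_i,y_i^+)$. We claim that
$$V_i\le a_i\lambda+(b_i-a_i)\bar p. \tag{5}$$

For (3), the player can apply Lemma 1 with $a=a_i$, and bid $P(D)$ for the other $b_i-a_i$ units in the next round. If there is no next round, then $y_i\ge b_i$ and nothing is left to buy. For (4), the claim follows from Lemma 2 for consumers and from Lemma 3 for the prosumer.

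Let $T=\sum_i(-b_i)^+$ and $R=\sum_{b_i>0}(b_i-a_i)$. By (1), the positive $b_i$ sum to $n-x+T$. Adding the individual bounds and using (2), we obtain
$$(n-x)\lambda+\int_n^XP\ \le\ \sum_iV_i\ \le\ -TP(n)+(n-x+T)\lambda+R(\bar p-\lambda).$$
Hence
$$\int_n^XP\ \le\ T(\lambda-P(n))+R(\bar p-\lambda)\ \le\ \max(T,R)\,(\bar p-P(n)).$$

Clearly $T\le S$. Each term $b_i-a_i$ is at most player $i$'s remaining demand after the round, so $R\le D-x'\le S$. This proves (3).

Finally, both $T$ and $R$ are at most $n-x+T$. With one prosumer this quantity is at most $n$: either $T=0$, or it equals the consumers' remaining demand. This proves (4). ∎

For instance, if $P(x)/x^\gamma$ is nonincreasing, then (3) bounds the wasted fraction $(X-n)/S$ by $(1+S/n)^\gamma-1$. On such a curve, a small prosumer sector wastes little of its energy.

### 6.2 The curves that exclude waste

**Theorem 3.** *Fix $P$ and $H\ge2$. The following are equivalent.*

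1. *$P(x)/x$ is nonincreasing on $(0,\infty)$.*
2. *No MPNE of any market with one prosumer wastes energy, under any pricing rule.*
3. *Under ask pricing, no safe MPNE of any market with one prosumer and one consumer wastes energy.*

*Proof.* **1 implies 2.** If $X>n$, then
$$n\big(P(X)-P(n)\big)\le(X-n)P(n)<\int_n^XP,$$
contradicting (4). Statement 2 clearly implies Statement 3.

**3 implies 1.** Suppose Statement 1 fails. Then $P(\beta)/P(\alpha)=(\beta/\alpha)^\kappa$ for some $0<\alpha<\beta$ and $\kappa>1$. Divide $[\alpha,\beta]$ into intervals whose endpoints have a common ratio $\theta>1$. One of them, $[m,\theta m]$, satisfies $P(\theta m)\ge\theta^\kappa P(m)$. If $\theta$ is close enough to $1$, then $(2-\theta)\theta^\kappa>1$, and so
$$(2m-\theta m)P(\theta m)>mP(m).$$

Put $D=2m$, and let $z$ be the smallest maximizer of $(D-w)P(w)$ on $[m,D]$. Then $z>m$, and $s=D-z$ lies in $(0,m)$. For small $\varepsilon>0$, give the prosumer supply $s+\varepsilon$ and demand $d=s+2\varepsilon<m$. Give the consumer demand $c=D-d$. Then $n=z-\varepsilon>m$ and $Z(D,d)=z$.

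The consumer's optimal plan costs no more than the plan with a single stop at $m$. Therefore
$$cP(u)\ \le\ C_\ell\ \le\ cP(z)-(m-d)\big(P(z)-P(m)\big).$$
So $P(z)-P(u)$ stays bounded away from zero as $\varepsilon\to0$, while $d\to s$. For small $\varepsilon$ we get $dP(u)<sP(z)$. By Corollary 1, the safe MPNE $\pi_*$ ends at $X=z>n$. ∎

### 6.3 Worst-case over-generation

For $\gamma>1$, let $\rho(\gamma)$ be the supremum of $X/n$. It is taken over all curves with $P(x)/x^\gamma$ nonincreasing, all markets with one prosumer, all horizons, all pricing rules and all MPNE. Let $\nu_\gamma\in(0,1)$ be the unique root of
$$(\gamma+1)\nu=1+\gamma(1-\nu)^{\gamma+1}. \tag{6}$$

**Theorem 4.** *For every $\gamma>1$,*
$$\frac1{1+1/\gamma-\gamma^{-1/(\gamma+1)}}\ \le\ \rho(\gamma)\ \le\ \frac1{\nu_\gamma}.$$
*Both sides equal $(1+o(1))\,\gamma/\ln\gamma$ as $\gamma\to\infty$. The lower bound is approached by safe MPNE under ask pricing, with $P(x)=x^\gamma$ and one consumer.*

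*Proof.* **Lower bound.** Let $P(x)=x^\gamma$ and $D=1+1/\gamma$. The function $(D-w)w^\gamma$ has its unique maximum $1/\gamma$ at $w=1$. Choose the prosumer's supply and demand so that
$$1/\gamma<\sigma<d<\gamma^{-1/(\gamma+1)},$$
and give the consumer demand $D-d$. Then $n=D-\sigma<1$, $Z(D,d)=1$ and $dP(d)<1/\gamma$.

As $H\to\infty$, the cost $K_H(d,1)$ tends to $\int_d^1P$. With $u=U_H(d,1)$, it exceeds this integral by at least $\int_d^u(P(u)-P(w))\,dw$. Hence $u\to d$, and Corollary 1 gives $X=1$ for large $H$. Now let $\sigma\uparrow\gamma^{-1/(\gamma+1)}$.

**Upper bound.** Let $x_1$ be the position after the first round, and put $z=\min(X,x_1+n)\ge n$. A consumer's cost is at most $d_iP(x_1+n)$ by Lemma 1, and at most $d_iP(X)$ by Lemma 2. The prosumer's cost is at most $n_iP(n)$ by Lemma 3. With (2) and $x_1\ge z-n$, we get
$$nP(z)\ \ge\ \sum_iV_i\ \ge\ \int_0^XP\big(\max(w,z-n)\big)\,dw .$$

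We have $P(w)\ge(w/z)^\gamma P(z)$ for $w\le z$, and $P(w)\ge P(z)$ for $w\ge z$. With $\nu=n/z$, this yields
$$n\ \ge\ z\,\frac{1+\gamma(1-\nu)^{\gamma+1}}{\gamma+1}+X-z .$$
Equivalently,
$$\frac Xn\ \le\ g(\nu):=1+\gamma\int_0^1(1-\nu s)^\gamma\,ds .$$

The function $g$ is decreasing. The function $\nu g(\nu)$ is increasing and equals $1$ at $\nu_\gamma$. Since $1/\nu\le X/n\le g(\nu)$, we have $\nu\ge\nu_\gamma$. Hence $X/n\le g(\nu_\gamma)=1/\nu_\gamma$.

**Asymptotics.** The denominator of the lower bound is $(1+o(1))\ln\gamma/\gamma$. At $\nu=\kappa\ln\gamma/(\gamma+1)$, the two sides of (6) are $\kappa\ln\gamma$ and $1+\gamma^{1-\kappa+o(1)}$. For large $\gamma$, the left side is the smaller if $\kappa<1$ and the larger if $\kappa>1$. So $\nu_\gamma=(1+o(1))\ln\gamma/\gamma$. ∎

For $\gamma=2$ the theorem gives $1.41<\rho(2)<2.25$. In particular, on the curve $P(x)=x^2$, one large prosumer can multiply the generation cost by more than $2.8$.

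### 6.4 Waste in every safe equilibrium

The preceding constructions produce one wasteful equilibrium. On a steep curve, all safe equilibria can be wasteful, even though the prosumer's market share is arbitrarily small.

**Theorem 5.** *Let $P(x)=e^x$ and $H\ge2$. Consider one prosumer with fixed demand $d$ and supply $\sigma$, and one consumer with demand $c$.*

1. *If $\sigma<1$, no MPNE wastes energy.*
2. *If $\sigma>1$, the waste tends to $\sigma-1$ as $c\to\infty$, uniformly over horizons, pricing rules and safe MPNE. The ratio $\int_0^XP\big/\int_0^nP$ tends to $e^{\sigma-1}$.*

*Proof.* Statement 1 follows from (4), which gives $e^X-e^n\le\sigma(e^X-e^n)$.

For Statement 2, we first show that the first round is cheap. The consumer can bid $(P(D-\ln c),\,c-\ln c)$ in round 1 and $(P(D),\ln c)$ in round 2. Both bids are fully cleared by (C2), so her equilibrium cost is at most $(1+\ln c)e^D$. The prosumer's cost is at most $de^D$. By (2), the position $x_1$ after round 1 satisfies
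$$x_1e^{x_1}\le(1+d+\ln c)\,e^D .$$
Thus either $x_1\le D/2$ or $e^{x_1-D}\le2(1+d+\ln c)/D$. It follows that $D-x_1\to\infty$ uniformly.

Next we give the prosumer a deviation. By (C1), the consumer's first-round bids priced above $P(x_1)$ total at most $x_1+\sigma$. Let the prosumer submit only the buy bid $(P(x_1+2d),d)$ in round 1. By (C2), it is fully cleared at a cost of $o(e^D)$, and the position is at most $x_1+2d$. For large $c$ this is below $D-1$.

In every later round she offers her remaining supply at $P(D-1)$. Either she sells all $\sigma>1$ units, or by (C2) the position never exceeds $D-1$. In the second case safety ensures that the total demand $D$ is met, so she still sells at least one unit. Her equilibrium cost is therefore at most $-e^{D-1}+o(e^D)$.

In equilibrium she sells $s=D-X$ units in total. By Lemma 2, her cost is at least $-se^X$. Hence
$$se^{-s}\ge e^{-1}-o(1).$$
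Since $se^{-s}$ has its unique maximum $e^{-1}$ at $s=1$, we conclude that $s\to1$. The waste is $\sigma-s$, and the cost ratio is $(e^X-1)/(e^n-1)$. ∎

Under ask pricing, safe MPNE exist by Theorem 1. For large $\sigma$ and then large $c$, all of them waste nearly all of the prosumer's energy. A single auction would waste none, by Proposition 1.

### 6.5 Two prosumers

The restriction to one prosumer in Theorem 3 cannot be removed, whatever the curve.

**Theorem 6.** *Let $H=2$ and use ask pricing. For every $P$, some market with two prosumers has a wasteful MPNE. If $P$ is unbounded, then $X/n$ is unbounded over such equilibria.*

*Proof.* Choose $0<n\le\xi<\xi'$ such that
$$\xi P(\xi)+\Delta<nP(\xi'),\qquad\text{where }\Delta=n\big(P(n)-P(0)\big).$$
For any $P$, this holds when $\xi'=1$ and $n=\xi$ is small. For unbounded $P$, a suitable $\xi'$ exists for all $n\le\xi$. We construct an MPNE with $X>\xi$.

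Split $n=n_1+n_2$, with $n_1>0$ so small that $\xi P(\xi)+\Delta<n_2P(\xi')$. Take $\sigma_1$ large, and put $d_1=\sigma_2=\sigma_1+n_1$ and $d_2=\sigma_2+n_2$. Write $E=n+\sigma_1$ and $f(w)=(E-w)P(w)$. We use two kinds of last-round equilibria.

**The flat profile.** Both players quote one price for all their remaining demand and supply. This price is $0$ if $x\ge n$, and $P(n)$ if $x<n$. All demand is met, by (1).

If $x\ge n$, costs are zero. A deviator cannot be a net seller at a positive price, so she cannot gain.

If $x<n$, player $i$ pays $(r_i-t_i)P(n)$. A deviation that meets her demand has net purchase at least $r_i-t_i$. It also has $x'\ge n$, by (C1) and (1). If $x'=n$, the price is unchanged. If $x'>n$, the price is higher and her net purchase is positive, because the other player buys nothing. Neither case is a gain.

**The $z$-profile.** Suppose $(r_1,t_1)=(0,\sigma_1)$ and $r_2>t_2$, so that $r_2-t_2=E-x$. Let $z\in[\max(x,n),E]$ satisfy $f(w)\le f(z)$ for all $w\in[\max(x,n),z]$. Player 1 submits the sell bid $(P(z),\sigma_1)$. Player 2 submits the buy bid $(P(z),r_2)$ and the sell bid $(0,t_2)$.

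The position becomes $z$, player 1 earns $f(z)$, and player 2 pays $(E-x)P(z)$. Player 2 cannot gain, because obtaining at least $E-x$ units from others forces $\lambda\ge P(z)$. A deviation by player 1 gives $x'\le z$. If the price is positive, player 2's sell bid is fully cleared, so player 1 sells at most $E-\max(x',n)$ units. She earns at most $f(\max(x',n))\le f(z)$.

**The equilibrium.** In round 1, player 1 submits only the buy bid $(p_{\max},d_1)$. Player 2 submits only the sell bid $(P(\xi),\sigma_2)$. This leads to a state $s^*$ with position $\xi$. Let $X$ be the first point above $\xi$ at which
$$f(X)=f(\xi)+(\xi-n_2)P(\xi)+\Delta .$$
For each fixed $\delta>0$, we have $f(\xi+\delta)-f(\xi)\to\infty$ as $\sigma_1\to\infty$. So $X$ exists for large $\sigma_1$, and $X\to\xi$.

At $s^*$ the $X$-profile is played. At all other states with $(r_1,t_1)=(0,\sigma_1)$ and $r_2>t_2$, the $Z(E,x)$-profile is played. Everywhere else the flat profile is played. For large $\sigma_1$, the costs satisfy
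$$V_1=d_1P(\xi)-f(X)=-\Delta,$$
$$V_2=\xi P(\xi)+(X-\xi)P(X)+\Delta<n_2P(\xi').$$

A first-round deviation that leads to $s^*$ changes no cost. We check the remaining ones.

*Player 1.* The only state with $(r_1,t_1)=(0,\sigma_1)$ that she can reach is $s^*$, so the flat profile follows. Her first-round net purchase is nonnegative. If $x'\ge n$, her cost is thus at least $0$. If $x'<n$, player 2 has sold nothing, and player 1's cost is
$$x'P(x')+(n_1-x')P(n)\ge-\Delta .$$

*Player 2.* For large $\sigma_1$ we have $d_1\ge\xi'$ and $f(\xi'+1)>EP(\xi')$. The latter implies $Z(E,x')\ge\xi'$. Her first-round net purchase is $y=x'-d_1$. If $y\le0$, then $\lambda\le P(Z(E,x'))$ gives
$$y\lambda+(n_2-y)P(Z(E,x'))\ \ge\ n_2P(\xi').$$
If $y>0$, then $\lambda\ge P(\xi')$. She then either buys the missing $n_2-y>0$ units at a price at least $P(\xi')$, or has $y\ge n_2$ and a last-round cost of zero. In all cases she pays at least $n_2P(\xi')>V_2$. ∎

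This construction uses gross positions that are large relative to net demand. It also relies on last-round buy bids that would not guarantee delivery against a deviation.

## 7 Conclusion

Being a net buyer rules out withholding in a single auction, but not in a periodic one. With one prosumer, the curves that exclude waste in every market are exactly those with $P(x)/x$ nonincreasing. Beyond this class, worst-case over-generation grows like $\gamma/\ln\gamma$, and an exponential curve can force waste in every safe equilibrium. With two prosumers no curve excludes waste, although Theorem 2 still bounds its cost.

All of these results concern deterministic equilibria with a continuous curve and mandatory delivery. We have not determined $\rho(\gamma)$ exactly for fixed $\gamma>1$, and our constructions do not cover average pricing. It also remains open whether the threshold of Theorem 3 extends to several prosumers when all players must bid safely.
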